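# Actors with Few Input Neurons - Attainable Reward and Maze Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural actor with one input neuron per state can approximate every policy, while logarithmically many neurons suffice to tell the states apart. We determine what can be achieved between these extremes when the input code is chosen before the task. In every irreducible Markov decision process with $S$ states and a bounded number of actions, a single layer reading $m$ random binary inputs can match an optimal guide who controls a fraction of order $m/S$ of the steps. This order is best possible. For $n\times n$ mazes, the minimax time between rewards is $\Theta(n^4/m)$. Coding a cell by its row and column is, in the worst case, no better than a random walk. Finally, the average reward is log-concave in the weights for every code exactly when the maze has no loops. In such mazes, temporal difference based actor-critic learning attains the minimax bound.

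## 1 Introduction

Di Castro, Volkinshtein and Meir [10] tested their temporal difference (TD) based actor-critic algorithm on a maze with 36 states, using one layer of McCulloch-Pitts neurons as the actor. They observed that the states can be represented by anything from 6 to 36 input neurons, compared 12 with 36, and concluded that the representation matters. Their experiment suggests a quantitative question. If the input code is laid down before the task is known, how much reward can $m$ input neurons deliver, and which code delivers it?

The theory of policy approximation does not answer this question. Its guarantees involve an error term measuring how well the features fit the task [1, 21], and for a small code chosen in advance this term can exceed the entire reward. Lower bounds such as [11] concern the number of samples needed when a good representation is given. Global convergence of policy gradient methods is known under conditions linking the policy class to the task, such as closure under policy improvement [5] or, for bandits, preservation of the reward ordering [15]. We assume no such link, and we know of no earlier tight bound in this setting.

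The right benchmark turns out to be the biased random walk of Azar et al. [4], developed further in [8, 12], in which a guide selects a small fraction of the moves. Such a guide stores an instruction for every state. We show that $m$ neurons can replace it, although they are then only slightly better than chance at each state. The difficulty is that their errors are frozen, so an agent returning to a state meets the same error again. Frozen errors have been studied for search in trees [6] and for random walks in random environments. We borrow from the latter field Kalikow's idea of weighting the environment by the occupation measure [13], which is particularly effective for weak disorder [22]. Here it is applied to an arbitrary decision process, and to the dependent environment created by fitting the weights.

## 2 The Reward Attainable with $m$ Input Neurons

### 2.1 Problem Formulation

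Let $\mathcal S$ be a known set of size $S$. A task is a *Markov Decision Process* (MDP) with states $\mathcal X\subseteq\mathcal S$, a known set $\mathcal U$ of $A\ge2$ actions, transition probabilities $P(y|x,a)$, and rewards $r(x)$.

**Assumption 2.1.** *The chain induced by uniformly random actions is irreducible. The reward is nonnegative and not identically zero.*

A *code* is a map $\phi:\mathcal S\to\mathbb R^m$. The actor has one output neuron per action, with weights $w_a\in\mathbb R^m$ and potential $v_a(x)=w_a\cdot\phi(x)$. The outputs fire independently with probabilities $\sigma(v_a)$, where $\sigma(v)=1/(1+e^{-v})$. The conversion of outputs into an action is left unspecified in [10]. We redraw the outputs until exactly one fires, which gives the softmax policy

$$\mu(a|x,w)=\frac{e^{v_a(x)}}{Z(x)},\qquad Z(x)=\sum_{a}e^{v_a(x)}.\tag{1}$$

Its stationary distribution is denoted by $\pi$, and its average reward per stage by $\eta(w)=\pi\cdot r>0$.

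**Lemma 2.1.** *Multiply each entry in one row of an irreducible transition matrix by a factor in $[1/\lambda,\lambda]$, keeping the matrix stochastic. For nonzero vectors $f,g\ge0$, the ratio $(\pi\cdot f)/(\pi\cdot g)$ changes by a factor in $[\lambda^{-2},\lambda^2]$.*

Indeed, by the Markov chain tree theorem [3], $\pi(y)$ is proportional to the sum, over spanning trees directed towards $y$, of the product of their transition probabilities. Each product contains at most one entry from any row.

For $0\le\delta<1$, a *$\delta$-guided policy* is any policy with $\mu(a|x)\ge(1-\delta)/A$. Equivalently, a guide who knows the task chooses the action with probability $\delta$, and otherwise the action is uniform. Let $\eta_\delta$ be the best average reward of such a policy. All these policies induce irreducible chains, so the optimality equation has a solution $h_\delta$ (Section 8.4 of [20]). Put

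$$Q(x,a)=\sum_yP(y|x,a)h_\delta(y),\qquad \bar Q(x)=\frac1A\sum_aQ(x,a),\qquad \Delta_a(x)=Q(x,a)-\bar Q(x).$$

Let $a^*(x)$ maximize $\Delta_a(x)$, with maximum $\Delta^*(x)\ge0$. The optimality equation reads

$$\eta_\delta+h_\delta(x)=r(x)+\bar Q(x)+\delta\Delta^*(x).\tag{2}$$

### 2.2 A random code and its performance

Let $2A\le m\le S$. Divide $\mathcal S$ into $\lfloor m/(2A)\rfloor$ groups of nearly equal size. The largest size $s$ satisfies $s\le5AS/m$. Give each group a pair of input neurons, labeled $+$ and $-$, for every action. Draw independent uniform signs $\xi_a(x)$. State $x$ activates the neuron labeled $\xi_a(x)$ in pair $a$ of its own group. This binary code has $A$ active neurons per state and does not depend on the task.

The weights are set by majority vote, as in classical random access codes [2]. Let $I_{g,a}$ consist of the states of $\mathcal X$ in group $g$ with $a^*(x)=a$. Let $\chi_{g,a}$ be the sign of $\sum_{x\in I_{g,a}}\xi_a(x)$, where zero has sign $+$. Connect the two neurons of pair $(g,a)$ to output $a$ alone, with weights

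$$\log(1\pm\epsilon\chi_{g,a}),\qquad \epsilon=\frac1{56A\sqrt s}.\tag{3}$$

**Theorem 2.2.** *Let $\delta=m/(5000A^3S)$. For every MDP satisfying Assumption 2.1, the weights (3) lie in $[-1,1]$ and satisfy*

$$\mathrm E\left[\frac1{\eta(w)}\right]\le\frac1{\eta_\delta},$$

*where the expectation is over the code. Consequently $\mathrm E\,\eta(w)\ge\eta_\delta$, and $\Pr(\eta(w)\le\eta_\delta/t)\le1/t$ for $t\ge1$.*

The theorem involves no mixing time and no approximation error. A vote among $s$ states gives each of them an advantage of order $s^{-1/2}$, so one might expect $\delta$ to be of order $\sqrt{m/S}$. Section 3 shows that no code, random or not, can guarantee more than order $m/S$. The randomness of the code is also necessary.

**Proposition 2.3.** *For every fixed code with $m\le S-2$, there is a two-action MDP satisfying Assumption 2.1 in which $\sup_w\eta(w)<\eta_\delta$ for all $\delta>0$.*

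Section A of the supplementary material contains both proofs.

## 3 McCulloch-Pitts Actors in Mazes

A *maze* is a connected subgraph of the $n\times n$ grid containing the top right corner $x^*$ and at least one other cell. The four actions move the agent along an edge, or leave it in place if that edge is absent. The reward is 1 at $x^*$ and 0 elsewhere. From $x^*$ the agent jumps, without acting, to a uniformly chosen other cell of the maze. The mean time between rewards is $T(w)=1/\eta(w)$. A *corridor* is a maze consisting of one path that ends at $x^*$.

Codes are defined on the whole grid, so $S=n^2$. Besides (1), we allow a *pausing* readout, in which the outputs are drawn once and the agent stays put unless exactly one fires. Action $a$ then has probability $e^{v_a(x)}/Z(x)$ with $Z(x)=\prod_a(1+e^{v_a(x)})$. All results hold for both readouts. The letters $c,C$ denote positive absolute constants.

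**The minimax time between rewards**

**Theorem 3.1.** *Let $n\ge2$ and $1\le m\le n^2$.*

*(i) There is a random binary code with $m$ neurons, at most four of them active at any cell, such that for every maze*

$$\mathrm E\min_{\|w\|_\infty\le1}T(w)\le C\,n^4/m.$$

*(ii) There is a random corridor such that for every real-valued code with $m$ neurons, with probability at least $1-e^{-m}$,*

$$\inf_wT(w)\ge c\,n^4/m.$$

Thus the guaranteed reward grows linearly in $m$, all the way from the random walk value $n^{-4}$ to the table lookup value $n^{-2}$. Every maze has $1/\eta_\delta\le4n^2/\delta$ (Lemma B.1). Averaging over the corridor in (ii) therefore shows that the conclusion of Theorem 2.2 requires $\delta\le Cm/S$, whatever the distribution of the code.

The obvious way to represent a cell by two of $2n$ neurons, as with the 12 inputs of [10], is by its row and column. The next theorem treats this code, and also networks with hidden layers.

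**Theorem 3.2.** *(i) For $n\ge18$ there is a corridor in which $\inf_wT(w)\ge cn^4$ for every code of the form $\phi(i,j)=\phi'(i)+\phi''(j)$, in any dimension.*

*(ii) Consider a feed-forward network of stochastic McCulloch-Pitts neurons of any depth, evaluated afresh at each step. Suppose it has a fixed input code with values in $[-1,1]$, and $K$ weights in $[-B,B]$, where $B\ge1$. Allow any fixed readout under which all four moves are possible. There is a random corridor in which, with probability at least $1-e^{-K}$,*

$$\inf_wT(w)\ge\frac{c\,n^4}{K\log(BKn)}.$$

Hence $2n$ row and column neurons need time of order $n^4$, while $2n$ random neurons need only $n^3$. For a given number of polynomially bounded weights, hidden layers gain at most a logarithmic factor. Theorems 3.1 and 3.2 are proved in Section B.

**Learning the weights**

The weights (3) were computed from the task. We now ask whether TD-modulated plasticity can do as well. Algorithm 1 is the batch algorithm of [10], with the goal as its recurrent state and equal critic gains. Here $\psi_t$ is the gradient in $w$ of the log-probability of the output at time $t$. For the pausing readout its components are the Hebbian terms $(u_a-\sigma(v_a))\phi(x_t)$, where $u_a\in\{0,1\}$ is the output of neuron $a$.

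---

**Algorithm 1** TD based actor-critic in a maze

Start from $w=0$, $\tilde h=0$, $\tilde\eta=0$. After cycle $k$, with states $x_0=x^*,x_1,\dots,x_L=x^*$:

1. Set $\tilde d_t=r(x_t)-\tilde\eta+\tilde h(x_{t+1})-\tilde h(x_t)$.
2. **Critic:** for each $x\ne x^*$ visited in the cycle, first at time $t_x$, add $\gamma_k\Gamma\sum_{t=t_x}^{L-1}\tilde d_t$ to $\tilde h(x)$. Add $\gamma_k\Gamma(1-L\tilde\eta)$ to $\tilde\eta$.
3. **Actor:** add $\gamma_k\sum_{t=1}^{L-1}\psi_t\tilde d_t$ to $w$.
4. Clip the weights to $[-B,B]$, the values $\tilde h(x)$ to $[-n^2,0]$, and $\tilde\eta$ to $[0,1]$.

---

With an exact critic the mean actor direction is $T\nabla\eta$ [10, 17]. In a maze this equals $-\nabla\log T$, so the relevant question is whether $\log T$ is convex.

**Theorem 3.3.** *The function $\log T(w)$ is convex for every code if and only if the maze is a tree.*

**Theorem 3.4.** *Let the maze be a tree, and let $\phi$ be any code, with $\|\phi(x)\|\le B_\phi$.*

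*(i) Suppose $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. For every sufficiently large fixed $\Gamma$, Algorithm 1 satisfies $T(w_k)\to\min_{\|w\|_\infty\le B}T(w)$ with probability 1.*

*(ii) Suppose instead that the actor uses the exact TD signal of its current policy, a constant step $\gamma$, and no clipping. Then for every weight vector $w^\circ$ and every $N$,*

$$\frac1N\sum_{k=0}^{N-1}\mathrm E\log T(w_k)\le\log T(w^\circ)+\frac{\|w^\circ\|^2}{2\gamma N}+40\gamma B_\phi^2n^6.$$

With the random code and $B\ge1$, part (i) shows that Algorithm 1 attains the bound of Theorem 3.1(i) in every tree maze, on a single time scale. This is optimal, because the mazes in the lower bound are trees. With an exact critic, part (ii) brings the average of $\log T$ within a constant of $\log(n^4/m)$, or below it, after polynomially many cycles. The proofs are in Section C.

## 4 Discussion

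When the code is chosen before the task, each input neuron is worth optimal guidance on a fraction of order $1/S$ of the steps. In the worst case, a sparse random binary code is as good as any real-valued one up to a constant. In mazes without loops, overlap between input patterns limits what the actor can represent, but creates no suboptimal local maxima for TD-modulated learning.

The constants and the dependence on $A$ have not been optimized, so the bounds make no numerical prediction for a $6\times6$ maze. Theorem 3.4(ii) counts cycles rather than individual moves. Two questions remain open. In mazes with loops good weights exist, but we have not shown that Algorithm 1 finds them. Also, Theorem 3.1(i) concerns a maze chosen independently of the code, and we do not know the best bound when the maze may depend on the realized code.

# Supplementary Material

## A Proofs of Theorem 2.2 and Proposition 2.3

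For $x$ in group $g$, put $z_a(x)=\chi_{g,a}\xi_a(x)$. The weights (3) give $e^{v_a(x)}=1+\epsilon z_a(x)$, and they lie in $[-1,1]$ since $\epsilon\le1/112$.

The blocks $(z_a(x))_{x\in I_{g,a}}$ are independent, and each is exchangeable. The remaining coordinates are those with $a\ne a^*(x)$. They take no part in any vote, so they are independent uniform signs, independent of the blocks.

**Lemma A.1.** *Let $W>0$ be a function on $\{\pm1\}^{\mathcal X\times\mathcal U}$. Suppose that flipping one coordinate changes $\log W$ by at most $\kappa\le1/(10\sqrt s)$. Then*

$$|\mathrm E[Wz_a(x)]|\le\frac\kappa2\,\mathrm EW\quad\text{for }a\ne a^*(x),\qquad \mathrm E[Wz_{a^*(x)}(x)]\ge\Big(\frac1{4\sqrt s}-\kappa\Big)\mathrm EW.$$

*Proof.* Let $\zeta$ be a nonconstant random sign, and put $W_\pm=\mathrm E[W|\zeta=\pm1]$. Then

$$\frac{\mathrm E[W\zeta]}{\mathrm EW}=\tanh\Big(\operatorname{artanh}\mathrm E\zeta+\tfrac12\log\frac{W_+}{W_-}\Big).\tag{4}$$

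The right side is within $\frac12|\log(W_+/W_-)|$ of $\mathrm E\zeta$. This gives the first claim.

For the second, let $\zeta=z_{a^*(x)}(x)$, and condition on all coordinates outside its block. Let $\ell\le s$ be the size of the block and $D$ its sum. Then $D$ is the absolute value of a sum of $\ell$ independent uniform signs. Given $D$, the block is uniform among sign vectors with that sum. Put $f(D)=\mathrm E[W|D]$.

If $D<\ell$, exchanging $\zeta$ with a uniformly chosen positive coordinate turns the law given $(D,\zeta=-1)$ into the law given $(D,\zeta=1)$. This takes two flips, so (4) yields

$$\mathrm E[W\zeta|D]\ge(D/\ell-\kappa)f(D).\tag{5}$$

For $D=\ell$, (5) is immediate.

Flipping a uniformly chosen negative coordinate turns the law given $D$ into the law given $D+2$. Hence $f(D)/f(D_0)\in[e^{-\kappa D/2},e^{\kappa D/2}]$, where $D_0\in\{0,1\}$ is the least value of $D$. Since $\mathrm ED^2=\ell$ and $\mathrm ED^4\le3\ell^2$, Hölder's inequality gives $\mathrm ED\ge\sqrt{\ell/3}$. Also $\mathrm Ee^{\kappa D/2}\le2\cosh^\ell(\kappa/2)\le2e^{\kappa^2\ell/8}$. Therefore

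$$\frac{\mathrm E[Df(D)]}{\mathrm Ef(D)}\ge\frac{\mathrm E[De^{-\kappa D/2}]}{\mathrm Ee^{\kappa D/2}}\ge\frac{\sqrt{\ell/3}-\kappa\ell/2}{2e^{\kappa^2\ell/8}}\ge\frac{\sqrt\ell}4.$$

Average (5) over $D$, use $\ell\le s$, and remove the conditioning. ∎

*Proof of Theorem 2.2.* By (2), any policy $\mu$ satisfies

$$r(x)+\sum_a\mu(a|x)Q(x,a)-h_\delta(x)=\eta_\delta+\sum_a\mu(a|x)\Delta_a(x)-\delta\Delta^*(x).$$

The left side has mean $\eta$ under the stationary distribution of $\mu$. Substitute $\mu(a|x)=(1+\epsilon z_a(x))/Z(x)$, use $\sum_a\Delta_a(x)=0$, and divide by $\eta$. With $W_x=\pi(x)/(\eta Z(x))$, we obtain

$$1-\frac{\eta_\delta}{\eta}=\sum_xW_x\Big[\epsilon\sum_az_a(x)\Delta_a(x)-\delta Z(x)\Delta^*(x)\Big].\tag{6}$$

Let $\lambda=(1+\epsilon)/(1-\epsilon)$. Flipping $z_a(y)$ changes $1+\epsilon z_a(y)$ by the factor $\lambda^{\pm1}$, and changes $Z(y)$ in the same direction by at most that factor. So it affects only row $y$ of the transition matrix, by factors in $[1/\lambda,\lambda]$. By Lemma 2.1, each $W_x$ changes by a factor of at most $\lambda^3\le e^{7\epsilon}$. Thus Lemma A.1 applies with $\kappa=7\epsilon=1/(8A\sqrt s)$.

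The numbers $\Delta_a(x)$ sum to zero, and at most $A-1$ of them are positive. Hence $\sum_{a\ne a^*(x)}|\Delta_a(x)|\le(2A-3)\Delta^*(x)$, and the lemma gives

$$\epsilon\,\mathrm E\Big[W_x\sum_az_a(x)\Delta_a(x)\Big]\ge\epsilon\Big(\frac1{4\sqrt s}-A\kappa\Big)\Delta^*(x)\,\mathrm EW_x=\frac{\Delta^*(x)\,\mathrm EW_x}{448As}.$$

On the other hand, $\delta Z(x)\le2A\delta\le1/(448As)$, because $s\le5AS/m$. Every summand of (6) therefore has nonnegative expectation, which proves $\mathrm E[\eta_\delta/\eta]\le1$. The two consequences follow from the inequalities of Jensen and Markov. ∎

*Proof of Proposition 2.3.* Fix $x^*\in\mathcal S$. Since $m<S-1$, there is a relation $\sum_{x\ne x^*}\lambda_x\phi(x)=0$ with $\sum|\lambda_x|=1$. Take as states $x^*$ and the support of $\lambda$, with reward 1 at $x^*$ and 0 elsewhere. From $x^*$ the agent moves to $x$ with probability $|\lambda_x|$. The actions are $\pm$. At $x$, the action $\operatorname{sgn}\lambda_x$ returns the agent to $x^*$, and the other leaves it in place. By Jensen's inequality,

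$$\frac1{\eta(w)}=2+\sum_x|\lambda_x|\exp\big(-\operatorname{sgn}(\lambda_x)(w_+-w_-)\cdot\phi(x)\big)\ge3.$$

In contrast, $1/\eta_\delta=1+2/(1+\delta)<3$. ∎

## B Proofs of Theorems 3.1 and 3.2

**Lemma B.1.** *Every maze satisfies $1/\eta_\delta\le4n^2\min(n^2,1/\delta)$ for $0\le\delta<1$.*

*Proof.* Let $|x|$ be the distance from $x$ to $x^*$ in the maze, let $x_a$ be the cell reached from $x$ by action $a$, and put $\beta=\sqrt{1-\delta}$. Choose $a$ with probability proportional to $\beta^{|x_a|}$. Each action has probability at least $\beta^2/4$, so this policy is $\delta$-guided.

Until it reaches $x^*$, the agent performs the network walk with conductances $\beta^{|x|+|x_a|}$, where blocked moves are loops. The expected number of visits to $x$, starting from $x$, is the total conductance at $x$ times the effective resistance from $x$ to $x^*$ (Chapter 2 of [16]). Bounding the resistance by that of a shortest path, this number is at most

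$$4\beta^{2|x|-1}\sum_{j=1}^{|x|}\beta^{-(2j-1)}\le4\min(n^2,1/\delta).$$

No other starting cell gives more visits. Summing over $x\ne x^*$ and adding the step at $x^*$ proves the lemma. ∎

*Proof of Theorem 3.1(i).* For $m\ge8$, combine Theorem 2.2 with Lemma B.1. For $m<8$, take $w=0$ and use the lemma with $\delta=0$. The pausing readout replaces each step of (1) by a waiting time of mean $\prod_a(1+e^{v_a})/\sum_ae^{v_a}$, which is at most 5 for these weights. ∎

The lower bounds all use one family of corridors. In the next lemma, a policy assigns positive probabilities to the four moves at each grid cell, and may also pause.

**Lemma B.2.** *Let $q\ge2$ be even, $n\ge4q+2$, and $J=q^2/2$. There are corridors indexed by $\omega\in\{\pm1\}^J$ with the following property. Each policy determines numbers $\Phi_1,\dots,\Phi_J$, independent of $\omega$, such that in corridor $\omega$*

$$T\ge\frac{n^4}{4\cdot18^3J^2}\,\#\{j:\omega_j\Phi_j\ge0\}.\tag{7}$$

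*For a single layer actor with either readout, each $\Phi_j$ is linear in $w$.*

*Proof.* **Construction.** Let $b=\lfloor(n-2)/q\rfloor\ge4$. Place a $q\times q$ array of $b\times b$ blocks against the top of the grid, in columns $n-qb,\dots,n-1$. Fill the interior of every block with the same snake $y_1,\dots,y_\ell$, where $\ell=(b-2)^2$, running row by row from bottom to top. Join $y_1$ to the rim cell below it, and $y_\ell$ to the rim cell above it. Call the two rim cells in the second row of the block its left and right ports.

Around the rim, the left port, the top attachment, the right port and the bottom attachment occur in this order. Disjoint arcs of the rim can therefore join left to bottom and top to right. Alternatively, they can join left to top and bottom to right. Delete the unused rim cells. Either wiring gives a simple path between the ports, and the two wirings traverse the snake in opposite directions.

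Join neighboring ports in each row of blocks. Join the right end of the top row to $x^*$ through column $n$. Join successive rows alternately on the left and on the right, through columns $n-qb-1$ and $n$. The result is a corridor.

Fix the wirings in the lower half of the array. Number the blocks in the upper half $1,\dots,J$. Let $\omega_j=+1$ if the route to $x^*$ crosses snake $j$ from $y_1$ to $y_\ell$, and $\omega_j=-1$ otherwise.

**Crossing times.** In snake $j$, for $1<l<\ell$, put

$$\rho_l=\frac{\Pr(y_l\to y_{l-1})}{\Pr(y_l\to y_{l+1})},\qquad \Phi_j=\binom\ell2^{-1}\sum_{1\le i\le k<\ell}\ \sum_{i<l\le k}\log\rho_l.$$

These quantities do not depend on $\omega$. For a single layer actor, $\log\rho_l$ is a difference of two potentials at $y_l$, so it is linear in $w$.

If $\omega_j=+1$, the mean time $t_k$ from $y_k$ to $y_{k+1}$ satisfies $t_1\ge1$ and, by conditioning on the first step, $t_k\ge1+\rho_kt_{k-1}$. If $\omega_j=-1$, the mean time $t_i'$ from $y_{i+1}$ to $y_i$ satisfies $t'_{\ell-1}\ge1$ and $t_i'\ge1+t'_{i+1}/\rho_{i+1}$. Iterating and applying Jensen's inequality, the mean crossing time is in both cases at least

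$$\sum_{1\le i\le k<\ell}\ \prod_{i<l\le k}\rho_l^{\omega_j}\ge\binom\ell2e^{\omega_j\Phi_j}.$$

Since $n\le q(b+2)\le3q(b-2)$, we have $J\ell\ge n^2/18$. So with probability at least $1/18$ the agent restarts in the lower half, and must then cross all $J$ upper snakes. Together with $\binom\ell2\ge\ell^2/4$, this gives (7). ∎

Now let $\omega$ be uniform. By Hoeffding's inequality, a fixed sign vector agrees with $\omega$ in fewer than $J/4$ places with probability at most $e^{-J/8}$. A union bound and (7) give the following statement.

(∗) *If a class of policies produces at most $e^{J/16}$ sign vectors $(\operatorname{sgn}\Phi_j)_{j\le J}$, then with probability at least $1-e^{-J/16}$ every policy in the class has $T\ge cn^4/J$.*

If $n<4q+2$, then $n^2\le CJ$. In that case we use instead a corridor through all the cells, in which every policy has $T\ge n^2/2\ge cn^4/J$.

*Proof of Theorem 3.1(ii).* Take the least even $q$ with $J\ge400m$, so that $J\le Cm$. The $\Phi_j$ are linear forms in $4m$ variables. By the standard count for half-spaces [9, 23], they produce at most $(eJ/4m)^{4m}$ sign vectors. This is at most $e^{J/16}$, since $1+\log t\le t/16$ for $t\ge100$. Apply (∗). ∎

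*Proof of Theorem 3.2.* (i) Take $q=4$, and consider a $2\times2$ subarray of the upper half. Its four snakes are translates of one another. Additivity of the code gives $\Phi_{11}+\Phi_{22}=\Phi_{12}+\Phi_{21}$ for every $w$. Choose $\omega_{11}=\omega_{22}=1$ and $\omega_{12}=\omega_{21}=-1$. The four numbers $\omega_j\Phi_j$ sum to zero, so at least one is nonnegative. Apply (7) with $J=8$.

(ii) Both $\log\sigma$ and $\log(1-\sigma)$ are 1-Lipschitz, and all presynaptic activities lie in $[-1,1]$. Replacing $w$ by $w'$ therefore changes the probability of every firing pattern, and hence of every transition, by a factor of at most $e^{\|w-w'\|_1}$. Applying Lemma 2.1 row by row gives

$$|\log T(w)-\log T(w')|\le2n^2\|w-w'\|_1.$$

The cube $[-B,B]^K$ has an $\ell_1$-net of radius $n^{-2}$ with at most $\lceil BKn^2\rceil^K\le(BKn)^{3K}$ points. Apply (∗) to this net, using the least even $q$ with $J\ge48K\log(BKn)$. Passing from the net to the cube loses a factor of at most $e^2$. ∎

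## C Proofs of Theorems 3.3 and 3.4

Write $F=\log T$. Let $\tau(x)$ be the mean time from $x$ to $x^*$, with $\tau(x^*)=0$. Then $T$ is one plus the average of $\tau$ over the other cells. In particular, $\tau(x)\le ST$.

*Proof of Theorem 3.3.* Suppose the maze is a tree, rooted at $x^*$. Let $t(x)$ be the mean time from $x$ to its parent. Let $a$ be the action leading from $x$ to its parent, and $a_y$ the action leading to a child $y$. Conditioning on the first step gives

$$t(x)=Z(x)e^{-v_a(x)}+\sum_{y\text{ child of }x}e^{v_{a_y}(x)-v_a(x)}\,t(y).$$

For both readouts, $Z(x)$ is a sum of exponentials of linear functions of $w$. By induction from the leaves, each $t(x)$ is a positive combination of such exponentials, and hence so is $T$. The logarithm of such a combination is convex, which is the basic fact of geometric programming [7].

Conversely, suppose the maze has a loop, and use one input neuron per cell. Take a tree of shortest paths to $x^*$, and a maze edge $\{x,y\}$ outside it. The grid is bipartite, so we may assume $|y|=|x|+1$. Since $x$ is not the parent of $y$, we have $x\ne x^*$, and the tree path from $y$ to $x^*$ avoids $x$.

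At cells other than $x$, give potential $R$ to the action leading to the parent, and $-R$ to the rest. At $x$, give potential 0 to the action leading to the parent, $\theta$ to the action leading to $y$, and $-R$ to the rest. As $R\to\infty$, the agent follows the tree, except that from $x$ it takes a route longer by two steps with probability $\sigma(\theta)$. The limiting mean waiting time at $x$ is 1 for readout (1) and 2 for the pausing readout, whatever the value of $\theta$.

Thus $F$ converges pointwise to a bounded nonconstant function of $\theta\in\mathbb R$. Such a function is not convex, so $F$ is not convex. ∎

For the learning results, let $G(x)$ be the mean number of visits to $x$ in a cycle, and let $P$ be the transition matrix of the current policy. Sums over $x$ exclude $x^*$. The differential value function that vanishes at $x^*$ is $h=-\tau/T$. The exact TD signal at $x_t\ne x^*$ is therefore

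$$d_t=-\frac{1+\tau(x_{t+1})-\tau(x_t)}T.$$

Put $\bar g(x)=\mathrm E[\psi_td_t|x_t=x]=\sum_y\nabla P(x,y)h(y)$ and $Y=\sum_{t=1}^{L-1}\psi_td_t$. Differentiating $\tau=1+P\tau$ off the goal gives $\nabla T=\sum_xG(x)\sum_y\nabla P(x,y)\tau(y)$. Hence

$$\mathrm EY=\sum_xG(x)\bar g(x)=-\nabla F.\tag{8}$$

*Proof of Theorem 3.4(i).* We control the critic by a small gain argument, in the spirit of [19], and then use convexity.

We need the following case of Theorem 5.2.1 in [14]. Consider a stochastic approximation projected onto a compact box, with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. Suppose its update directions have bounded second moments, and their conditional means are a continuous function of the iterate. If a compact set is asymptotically stable for the projected ODE and attracts the whole box, then the iterates converge to it with probability 1. The moment condition holds here because cycle lengths have uniformly geometric tails on the box.

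Let $e=\tilde h-h$ and $\alpha=\tilde\eta-\eta$, where $h$ and $\eta$ are evaluated at $w$. Let $p_x\ge1/S$ be the probability that a cycle visits $x$. The critic's sum telescopes to $-(L-t_x)\tilde\eta-\tilde h(x)$. With (8), the mean directions of $w$, $\tilde h(x)$ and $\tilde\eta$ are therefore

$$-\nabla F+He,\qquad-\Gamma p_x\big(e(x)+\alpha\tau(x)\big),\qquad-\Gamma T\alpha,$$

where $He=\sum_xG(x)\sum_y\nabla P(x,y)e(y)$. These fields are smooth. Let $M\ge1$ bound the norms of $H$, $\tau$, $\nabla h$ and $\nabla\eta$ on the box.

Along the projected ODE, $\|\dot w\|^2=\dot w\cdot(-\nabla F+He)$ almost everywhere. The true values $h$ and $\eta$ lie in the clipping intervals, so projection cannot increase the critic's errors. Using $T\ge1$, we get

$$\dot F\le-\|\dot w\|^2+M\|e\|\|\dot w\|,\qquad \frac d{dt}\frac{\alpha^2}2\le-\Gamma\alpha^2+M|\alpha|\|\dot w\|.$$

Using $M|\alpha|\|e\|\le\|e\|^2/(2S)+SM^2\alpha^2/2$, we also get

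$$\frac d{dt}\frac{\|e\|^2}2\le-\frac\Gamma{2S}\|e\|^2+\frac{\Gamma SM^2}2\alpha^2+M\|e\|\|\dot w\|.$$

Hence $V=F+\frac12\|e\|^2+\frac12SM^2\alpha^2$ satisfies

$$\dot V\le-\|\dot w\|^2-\frac\Gamma{2S}\|e\|^2-\frac{\Gamma SM^2}2\alpha^2+\big(2M\|e\|+SM^3|\alpha|\big)\|\dot w\|.$$

For large $\Gamma$, the right side is at most $-\frac12\|\dot w\|^2-\|e\|^2-\alpha^2$.

On a solution along which $V$ is constant, we have $e=0$, $\alpha=0$ and $\dot w=0$. Then $w$ satisfies the first-order condition for minimizing $F$ on the box, and by Theorem 3.3 it is a global minimizer. By LaSalle's principle, the set of minimizers of $V$ attracts the whole box. It is stable because $V$ is continuous and nonincreasing along solutions. The quoted theorem completes the proof. ∎

*Proof of Theorem 3.4(ii).* The main step is a bound on $\mathrm E\|Y\|^2$ that holds for all $w$, even when $T$ is exponentially large. Split $Y$ into the martingale sum $\sum_t(\psi_td_t-\bar g(x_t))$ and the remainder $\sum_t\bar g(x_t)$.

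Since $P\tau=\tau-1$ off the goal,

$$T^2\,\mathrm E[d_t^2|x_t=x]=P(\tau^2)(x)-(\tau(x)-1)^2\le P(\tau^2)(x)-\tau(x)^2+2\tau(x).$$

The sum $\sum_xG(x)\big(P(\tau^2)-\tau^2\big)(x)$ telescopes to $-\mathrm E\,\tau(x_1)^2\le0$. Also $\sum_xG(x)\tau(x)\le ST^2$. Therefore $\mathrm E\sum_td_t^2\le2S$. As $\|\psi_t\|\le2B_\phi$, the martingale sum has second moment at most $8B_\phi^2S$.

For the remainder, regard $F$ as a function of the individual potentials. Changing $v_a(x)$ by $\theta$ changes the entries of row $x$ by factors of at most $e^{|\theta|}$. Lemma 2.1 thus gives $|\partial F/\partial v_a(x)|\le2$. By the computation leading to (8), the component of $G(x)\bar g(x)$ for action $a$ is $-\phi(x)\,\partial F/\partial v_a(x)$. Hence $G(x)\|\bar g(x)\|\le4B_\phi$.

It follows that $R=\sum_t\|\bar g(x_t)\|$ has mean at most $4B_\phi S$. Restarts are uniform, so its mean from any given starting cell is at most $4B_\phi S^2$. Expanding $R^2$ and using the Markov property gives

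$$\mathrm ER^2\le2(4B_\phi S)(4B_\phi S^2).$$

Altogether, $\mathrm E\|Y\|^2\le16B_\phi^2S+64B_\phi^2S^3\le80B_\phi^2n^6$.

The rest is the usual estimate for stochastic gradient descent [18]. By (8) and the convexity of $F$,

$$\mathrm E\|w_{k+1}-w^\circ\|^2\le\mathrm E\|w_k-w^\circ\|^2-2\gamma\,\mathrm E[F(w_k)-F(w^\circ)]+80\gamma^2B_\phi^2n^6.$$

Sum over $k<N$, use $w_0=0$, and divide by $2\gamma N$. ∎
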